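# Learning With Subquadratic Regularization: The Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A subquadratic norm $\Omega$ on $\mathbb R^d$ is specified by a convex penalty $\Gamma$ on a vector of weights, and $\mathrm{prox}_\Gamma$ is often available when $\mathrm{prox}_\Omega$ is not. We determine the worst-case cost of this substitution for deterministic algorithms, up to a logarithmic factor. We assume that $\Gamma$ does not increase when large weights are truncated, which covers all monotone penalties and the tree-structured norms. For a convex $G$-Lipschitz data-fitting term and a minimizer of norm at most $R$, a sufficiently small error $\epsilon$ takes $\min\{d,\,d^{1/3}(GR/\epsilon)^{4/3}\}$ calls to $\mathrm{prox}_\Gamma$. We also settle the smooth case. In particular, computing $\mathrm{prox}_\Omega$ on the unit ball to objective error $\epsilon$ takes $\min\{d,\,d^{1/3}/\epsilon\}$ calls. The $d^{1/3}$ bounds are attained by a primal-dual method that reads the data about as often as the standard methods that are given $\mathrm{prox}_\Omega$. Randomized algorithms still need order $(d/\log d)^{1/5}$ calls at a fixed accuracy. All bounds count oracle calls, not running time.

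## 1 Introduction

Structured sparsity is commonly imposed by solving

$$\min_{w\in\mathbb R^d}\ P(w)=F(Xw)+\Omega(w), \tag{1}$$

with data $X\in\mathbb R^{n\times d}$, a convex loss $F:\mathbb R^n\to\mathbb R$ and a norm $\Omega$. Many of the norms in use are *subquadratic* [Bach *et al.*, 2011; Micchelli *et al.*, 2013; Obozinski and Bach, 2016]:

$$\Omega(w)=\inf_{\eta\in\mathbb R^d_+}\ \phi(w,\eta)+\tfrac12\Gamma(\eta),\qquad \phi(w,\eta)=\frac12\sum_{j=1}^d\frac{w_j^2}{\eta_j}, \tag{2}$$

where $\Gamma$ is convex and positively homogeneous. We omit the regularization parameter, since $\lambda\Omega$ is generated by $\lambda^2\Gamma$.

Sankaran, Bach and Bhattacharyya [2020] proposed to solve (1) using $\mathrm{prox}_\Gamma$ in place of $\mathrm{prox}_\Omega$. Their algorithms ADMM-η and CP-η minimize

$$\Psi(w,\eta)=F(Xw)+\phi(w,\eta)+\tfrac12\Gamma(\eta) \tag{3}$$

at the rate $O(1/T)$, with a constant that depends on the instance. This leaves the underlying question open: is $\mathrm{prox}_\Gamma$ as useful as $\mathrm{prox}_\Omega$, and if not, how much is lost? Our contributions are as follows. The problem classes and the truncation assumption on $\Gamma$ are defined in Section 2.

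- In Section 5 we give a deterministic method, Cut-η. For truncatable $\Gamma$ it makes $O(N\log 2N)$ calls to $\mathrm{prox}_\Gamma$, where $N=d^{1/3}(GR/\epsilon)^{4/3}$ for Lipschitz losses and $N=(dLG^2R^4)^{1/3}/\epsilon$ for $L$-smooth losses. Its number of passes over the data does not depend on $d$ (Theorem 1).
- In Section 6.2 we prove that, for small $\epsilon$, every deterministic algorithm needs order $\min\{d,N\}$ calls. This holds even when the loss is fully known and $\Gamma$ is monotone (Theorem 2).
- In Section 6.3 we show that evaluating $\Omega$ to within 5% takes order $d$ deterministic calls. So does approximating $\mathrm{prox}_\Omega$ to a fixed accuracy, if the truncation assumption is dropped (Theorem 3).
- In Section 6.4 we prove a lower bound of order $(d/\log d)^{1/5}$ for randomized algorithms (Theorem 4). Hence no algorithm based on $\mathrm{prox}_\Gamma$ has the dimension-free guarantees available with $\mathrm{prox}_\Omega$.

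**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $1_d$ for the all-ones vector, $I_C$ for the convex indicator of $C$, and $F^*$ for the Fenchel conjugate. Squares, roots, minima, inequalities, positive parts and the clipping $[\,\cdot\,]_a^b$ to $[a,b]$ act coordinatewise. In $\phi$ we set $0/0=0$ and $a/0=+\infty$ for $a>0$. Finally, $\mathrm{prox}_f(v)=\mathrm{argmin}_x\, f(x)+\frac12\|x-v\|^2$.

## 2 Subquadratic Norms

Throughout, $\Gamma:\mathbb R^d\to[0,\infty]$ is closed, convex, positively homogeneous and infinite outside $\mathbb R^d_+$, and (2) is a norm. Conjugating (2) shows that the dual unit ball is

$$\mathcal B=\{s:\ \langle s^2,\eta\rangle\le\Gamma(\eta)\ \text{ for all }\eta\ge0\}. \tag{4}$$

Thus $\Omega(y)=\max_{s\in\mathcal B}\langle s,y\rangle$, and $y-\mathrm{prox}_\Omega(y)$ is the projection of $y$ onto $\mathcal B$.

We call $\Gamma$ *truncatable* if $\Gamma(\min(\eta,c1_d))\le\Gamma(\eta)$ for all $\eta\ge0$ and $c>0$.

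**Example 1 (Tree-structured norms).** Let $\Gamma(\eta)=1_d^\top\eta+I_{\mathcal H}(\eta)$, where $\mathcal H\subset\mathbb R^d_+$ is defined by constraints $\eta_i\ge\eta_j$ along the edges of a directed graph [Micchelli *et al.*, 2013]. Truncation preserves these constraints, so $\Gamma$ is truncatable.

**Example 2 (Monotone penalties).** Any $\Gamma$ that is nondecreasing on $\mathbb R^d_+$ is truncatable. This includes Lovász extensions of nondecreasing submodular functions [Obozinski and Bach, 2016]. By (4), every subquadratic norm is generated by a monotone penalty, namely $\eta\mapsto\max_{s\in\mathcal B}\langle s^2,\eta\rangle$.

**Oracles.** A *$\Gamma$-call* returns $\mathrm{prox}_{\tau\Gamma}(v)$ for any chosen $\tau>0$ and $v\in\mathbb R^d$. It is the only access to the regularizer. A *data call* consists of a bounded number of products with $X$ and $X^\top$ and one evaluation of $\mathrm{prox}_{\tau F}$, or of $\nabla F$ when $F$ is smooth. All other computation is free.

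**Problem classes.** After rescaling $F$ we assume $\|X\|\le1$. We assume that $P$ has a minimizer $w^*$ with $\|w^*\|\le R$, and call $w$ an *$\epsilon$-solution* if $P(w)\le P(w^*)+\epsilon$. The parameters are known to the algorithm.

- *Lipschitz class.* $F$ is $G$-Lipschitz. Put $\bar\epsilon=GR$ and $N=d^{1/3}(GR/\epsilon)^{4/3}$.
- *Smooth class.* $F$ is $L$-smooth and $\|\nabla F(Xw^*)\|\le G$. Put $\bar\epsilon=\min\{LR^2,G^2/L\}$ and $N=(dLG^2R^4)^{1/3}/\epsilon$.

In both classes $N\ge d^{1/3}$ when $\epsilon\le\bar\epsilon$. Computing $\mathrm{prox}_\Omega(y)$ with $\|y\|\le1$ belongs to the smooth class with $L=G=R=1$, where $N=d^{1/3}/\epsilon$.

For convex $L$-smooth $F$, Theorem 2.1.5 of [Nesterov, 2004] and the condition $-X^\top\nabla F(Xw^*)\in\partial\Omega(w^*)$ give

$$P(w)-P(w^*)\ \ge\ \tfrac1{2L}\|\nabla F(Xw)-\nabla F(Xw^*)\|^2. \tag{5}$$

## 3 Existing Algorithms and Bounds

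**Methods for (1).** Given $\mathrm{prox}_\Omega$, the Lipschitz class is solved in $O(GR/\epsilon)$ iterations [Chambolle and Pock, 2011], and the smooth class in $O(\sqrt{LR^2/\epsilon})$ iterations [Beck and Teboulle, 2009]. Without it, Baldassarre *et al.* [2012] approximate the proximal step by fixed-point iterations, and Sankaran *et al.* [2020] apply primal-dual splitting to a conic form of (3). A factor $d^{1/3}$ also occurs in reweighted least squares for $\ell_1$ and $\ell_\infty$ regression [Ene and Vladu, 2019]. There the norm is known and linear solves are counted, so the model is different.

**Tools for the upper bound.** Steiner points were used to chase nested convex sets by Bubeck *et al.* [2020]. Bullins *et al.* [2026] showed that first-order methods can be faster over an $\ell_1$ ball than over a Euclidean ball. Martínez-Rubio and Guzmán [2026] and Loginov *et al.* [2026] obtain such rates from Steiner points of localization sets. Section 4 adapts that idea to a product of balls.

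Our cuts are those of projective splitting [Eckstein and Svaiter, 2009], with stale blocks [Combettes and Eckstein, 2018] and forward steps [Johnstone and Eckstein, 2022]. The output comes from an accuracy certificate [Nemirovski *et al.*, 2010]. The aim of counting two oracles separately follows gradient sliding [Lan, 2016].

**Lower bounds.** We use a resisting oracle [Nemirovski and Yudin, 1983]. Hiding part of a payoff matrix is in the spirit of Grigoriadis and Khachiyan [1995], and the offsets in Section 6.4 follow Nemirovski [1994]. Woodworth and Srebro [2016] prove lower bounds for general proximal oracles by rotating a hard function. Rotations do not preserve monotonicity on the orthant, so our setting needs different instances. We are not aware of an earlier lower bound for it.

## 4 Centers of Nested Convex Sets

Fix $A,B>0$. Consider points $u=(u_1,u_2,u_3)$, with $u_3\in\mathbb R^d$, in the set

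$$\mathcal U=\{\|u_1\|^2\le A,\ \ \|u_2\|^2\le B,\ \ \|u_3\|_1\le B\}.$$

Put $\theta=\sqrt{2\log(1+8B)}$, $\kappa=\theta+2$ and $V=B+2\kappa B\sqrt{2\log 2d}$. For a nonempty compact convex $Z\subset\mathcal U$ and $g\in\mathbb R^d$, let

$$H_Z(g)=\max_{u\in Z}\ \kappa\langle g,u_3\rangle-\tfrac12\|u_2\|^2-\tfrac V{2A}\|u_1\|^2 .$$

The components $u_1,u_2$ of the maximizer are unique by strict concavity. The function $H_Z$ is convex and Lipschitz, and $\kappa u_3=\nabla H_Z(g)$ wherever it is differentiable. So the maximizer is unique for almost every $g$. Its expectation over $g\sim\mathcal N(0,\mathrm I_d)$ is the *center* $c(Z)$, which lies in $Z$.

**Lemma 1.** *Let $Z_1\supset Z_2\supset\cdots$ be nonempty compact convex subsets of $\mathcal U$, and write $c(Z_{t+1})-c(Z_t)=(m_1^t,m_2^t,m_3^t)$. At most $2A$ indices $t$ have $\|m_1^t\|\ge1$. At most $8V$ have $\|m_2^t\|+\|m_3^t\|\ge1$.*

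*Proof.* Let $\Delta_t=H_{Z_t}-H_{Z_{t+1}}\ge0$ and $\gamma_t=\mathbb E\Delta_t$. Since $\mathbb E\|g\|_\infty\le\sqrt{2\log2d}$, every $\mathbb EH_{Z_t}$ lies between $-(B+V)/2$ and $\kappa B\sqrt{2\log 2d}$. Hence $\sum_t\gamma_t\le V$.

Let $u,u'$ be the maximizers over $Z_t,Z_{t+1}$. As $u'\in Z_t$, first-order optimality of $u$ gives

$$\Delta_t\ge\tfrac12\|u_2-u_2'\|^2+\tfrac V{2A}\|u_1-u_1'\|^2 .$$

By Jensen's inequality, $\|m_1^t\|^2\le2A\gamma_t/V$ and $\|m_2^t\|^2\le2\gamma_t$. The first claim follows.

Fix a unit vector $e$ and put $x=\langle e,g\rangle$. Let $\chi(x)=[\theta+1-|x|]_0^1$. We have $|\partial_e\Delta_t|\le2\kappa B$ and $\Pr(|x|>\theta)\le e^{-\theta^2/2}$. Gaussian integration by parts gives

$$-\kappa\langle e,m_3^t\rangle=\mathbb E\,\partial_e\Delta_t=\mathbb E[(x\chi-\chi')\Delta_t]+\mathbb E[(1-\chi)\partial_e\Delta_t]\le\kappa\gamma_t+\kappa/4 .$$

Thus $\|m_2^t\|+\|m_3^t\|\le\sqrt{2\gamma_t}+\gamma_t+1/4$. This is less than $1$ unless $\gamma_t\ge1/8$. □

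## 5 Primal-Dual Cuts for Subquadratic Norms

### 5.1 Cuts From Two Oracles

The basic procedure takes $\alpha_0\in\mathbb R^n$ and $\rho,R,D,\delta>0$. Its variable is $z=(w,r,q,\alpha,\eta,p)$. Here $r$ stands for $Xw$ and $q$ for $X^\top\alpha$, while $\alpha$ and $p$ are dual to $r$ and $\eta$. Put

$$q_0=X^\top\alpha_0,\quad Q=\rho(\|\alpha_0\|+\rho),\quad \nu=\frac R\rho,\quad A=\frac{16R\rho}\delta,\quad B=\Big(\frac{DQ}{2\delta}\Big)^{2/3},\quad \tau=\frac{D^2}{2\delta B}.$$

Let $Z_0$ be the compact convex set defined by

$$\|w\|,\|r\|\le R,\qquad \|q-q_0\|,\|\alpha-\alpha_0\|\le\rho,$$
$$\eta\ge0,\quad \|\eta\|\le D,\qquad p\ge q^2/2,\quad \|p-q_0^2/2\|_1\le Q .$$

By Cauchy–Schwarz, $p=q^2/2$ satisfies the last constraint whenever $\|q-q_0\|\le\rho$. Squaring therefore maps a Euclidean ball into an $\ell_1$ ball, and this is what Lemma 1 exploits. The coordinates

$$u_1=2\sqrt{\frac{R\rho}\delta}\Big(\frac wR,\frac rR,\frac{q-q_0}\rho,\frac{\alpha-\alpha_0}\rho\Big),\qquad u_2=\frac\eta{\sqrt{2\tau\delta}},\qquad u_3=\frac{\tau(p-q_0^2/2)}{\sqrt{2\tau\delta}}$$

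map $Z_0$ into $\mathcal U$. We take centers in these coordinates.

A *$\Gamma$-update at $z^\circ$* computes

$$\hat\eta=\mathrm{prox}_{\tau\Gamma/2}(\eta^\circ+\tau p^\circ),\qquad \hat p=p^\circ+(\eta^\circ-\hat\eta)/\tau,$$

and sets $e_\Gamma(z)=\langle\eta-\hat\eta,p-\hat p\rangle$.

A *data update at $z^\circ$* computes

$$\hat r=\mathrm{prox}_{\nu F}(r^\circ+\nu\alpha^\circ),\qquad \hat\alpha=\alpha^\circ+(r^\circ-\hat r)/\nu,$$
$$\tilde w=w^\circ+\nu(q^\circ-X^\top\alpha^\circ),\qquad \tilde\alpha=\alpha^\circ-(r^\circ-Xw^\circ)/\nu,$$

and sets

$$e_F(z)=\langle r-\hat r,\alpha-\hat\alpha\rangle+\langle w-\tilde w,q-X^\top\tilde\alpha\rangle-\langle\alpha-\tilde\alpha,r-X\tilde w\rangle .$$

The two updates may be made at different points. Together they define

$$\ell(z)=e_F(z)+e_\Gamma(z)-\big(\phi(w,\eta)+\langle q,w\rangle+\langle p,\eta\rangle\big). \tag{6}$$

The bilinear terms cancel, so $\ell$ is an affine function minus $\phi$. It is therefore concave and upper semicontinuous. On $Z_0$ the bracket in (6) is nonnegative because $p\ge q^2/2$, so $\ell\le e_F+e_\Gamma$ there.

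**Lemma 2.** *If $e_F$, respectively $e_\Gamma$, was computed at $z^\circ$, then*

$$e_F(z)\le\tfrac\delta2\|u_1-u_1^\circ\|^2,\qquad e_\Gamma(z)\le\tfrac\delta2\|u_2-u_2^\circ+u_3-u_3^\circ\|^2 . \tag{7}$$

*Moreover, if $r=Xw$ and $\Psi(w,\eta)<\infty$, then*

$$\ell(z)\ge\langle\alpha,X\tilde w\rangle-F^*(\alpha)-\langle q,\tilde w\rangle-\langle p,\hat\eta\rangle+\tfrac12\Gamma(\hat\eta)-\Psi(w,\eta). \tag{8}$$

*Proof.* We repeatedly use $\langle a,b\rangle\le\frac14\|a+b\|^2$. Since $\hat\eta+\tau\hat p=\eta^\circ+\tau p^\circ$, it gives

$$e_\Gamma(z)\le\tfrac1{4\tau}\|\eta-\eta^\circ+\tau(p-p^\circ)\|^2,$$

which is the second bound in (7).

For the first, put $a=(w/\sqrt\nu,\sqrt\nu\,\alpha)$ and $b=(\sqrt\nu\,q,-r/\sqrt\nu)$. Write $\Delta a=a-a^\circ$ and $\Delta b=b-b^\circ$, and set

$$E=\|\Delta a\|^2+\|\Delta b\|^2=\tfrac\delta4\|u_1-u_1^\circ\|^2 .$$

By the argument just given, the first term of $e_F$ is at most $E/2$. The map $S(x,x')=(X^\top x',-Xx)$ is skew-symmetric and has norm at most $1$. With $h=b^\circ-Sa^\circ$ and $\tilde a=a^\circ+h$, the other two terms of $e_F$ equal

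$$\langle a-\tilde a,b-S\tilde a\rangle=\langle a-\tilde a,b-Sa\rangle=\langle\Delta a-h,\ h+\Delta b-S\Delta a\rangle .$$

This is at most $\frac14\|(\mathrm I-S)\Delta a+\Delta b\|^2\le\frac34E$, because $\|\mathrm I-S\|\le\sqrt2$. Hence $e_F\le2E$.

For (8), expand (6) at $r=Xw$:

$$\ell(z)=\langle\hat\alpha,\hat r-Xw\rangle+\langle\alpha,X\tilde w-\hat r\rangle-\langle q,\tilde w\rangle+\langle\hat p,\hat\eta-\eta\rangle-\langle p,\hat\eta\rangle-\phi(w,\eta).$$

Now use $\hat\alpha\in\partial F(\hat r)$, $\hat p\in\frac12\partial\Gamma(\hat\eta)$, and $F(\hat r)-\langle\alpha,\hat r\rangle\ge-F^*(\alpha)$. □

### 5.2 Cut-η: Calling Each Oracle Only When Needed

**Algorithm 1** Cut-η$(\alpha_0,\rho,R,D,\delta)$

1. Make both updates at $c(Z_0)$.
2. For $t=1,2,\dots$:
   - Let $\ell_t$ be the current function (6), with vectors $\tilde w_t,\hat\eta_t$.
   - Set $Z_t=Z_{t-1}\cap\{\ell_t\ge\delta\}$. If $Z_t$ is empty, go to step 3.
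   - If $e_F(c(Z_t))\ge\delta/2$, make a data update at $c(Z_t)$. Otherwise make a $\Gamma$-update there.
3. Find a probability vector $\pi$ with $\sum_t\pi_t\ell_t\le\delta$ on $Z_0$. Set $\bar w=\sum_t\pi_t\tilde w_t$ and $\bar\eta=\sum_t\pi_t\hat\eta_t$.
4. **Return** $w^+=\mathrm{argmin}_v\ \phi(v,\bar\eta)+\langle q_0,v-\bar w\rangle+\rho\|v-\bar w\|$.

Assume that the ball $\|\alpha-\alpha_0\|\le\rho$ meets $\mathrm{dom}\,F^*$, and define

$$F_\rho(r)=\max_{\|\alpha-\alpha_0\|\le\rho}\ \langle\alpha,r\rangle-F^*(\alpha).$$

**Proposition 1.** *For any $\Gamma$, Algorithm 1 stops after $O(1+R\rho/\delta)$ data calls and $O(1+B\log(2d+B))$ $\Gamma$-calls. Its output satisfies*

$$F_\rho(Xw^+)+\Omega(w^+)\le\delta+\inf\{\Psi(w,\eta):\ \|w\|\le R,\ \eta\ge0,\ \|\eta\|\le D\}. \tag{9}$$

*Proof.* For $t\ge1$, the center $c(Z_t)$ lies in $Z_t$, so $e_F+e_\Gamma\ge\delta$ at that point. The function being replaced in step 2 therefore has value at least $\delta/2$ there.

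By (7), the $u_1$ component of the center moves by at least $1$ between consecutive data updates. Likewise, $u_2+u_3$ moves by at least $1$ between consecutive $\Gamma$-updates. Apply Lemma 1 to each of the two subsequences of sets. There are at most $1+2A$ data updates and $1+8V$ $\Gamma$-updates.

At termination, the concave inequalities $\ell_t>\delta$ have no common solution in the convex set $Z_0\cap\{\phi<\infty\}$. The theorem of the alternative [Fan *et al.*, 1957] then supplies $\pi$.

Take $(w,\eta)$ as in (9) with $\Psi(w,\eta)<\infty$, and any $\alpha,q$ in their balls. Then $(w,Xw,q,\alpha,\eta,q^2/2)\in Z_0$. Averaging (8) with weights $\pi$ gives

$$\big[\langle\alpha,X\bar w\rangle-F^*(\alpha)\big]+\big[-\langle q,\bar w\rangle-\tfrac12\langle q^2,\bar\eta\rangle\big]+\tfrac12\Gamma(\bar\eta)\le\Psi(w,\eta)+\delta .$$

The maximum of the first bracket over $\alpha$ is $F_\rho(X\bar w)$. The second bracket equals $\min_v\phi(v,\bar\eta)+\langle q,v-\bar w\rangle$. By the minimax theorem, its maximum over $q$ is the minimum value in step 4. Finally, $\|X\|\le1$ implies

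$$F_\rho(Xw^+)\le F_\rho(X\bar w)+\langle q_0,w^+-\bar w\rangle+\rho\|w^+-\bar w\| .$$

Therefore $F_\rho(Xw^+)+\phi(w^+,\bar\eta)+\frac12\Gamma(\bar\eta)\le\Psi(w,\eta)+\delta$, which implies (9). □

### 5.3 Upper Bounds

**Theorem 1.** *Let $\Gamma$ be truncatable and $0<\epsilon\le\bar\epsilon$. In either class, a deterministic algorithm finds an $\epsilon$-solution with $O(N\log2N)$ $\Gamma$-calls and*

- *$O(GR/\epsilon)$ data calls in the Lipschitz class;*
- *$O\big(\sqrt{LR^2/\epsilon}+\log(2G^2/(L\epsilon))\big)$ data calls in the smooth class.*

*With unrestricted access to $F$ and $X$, $O(d\log2N)$ $\Gamma$-calls also suffice.*

*Proof.* We always take $D=\sqrt d\,R^2/(2\delta)$. Truncating any $\eta\ge0$ at the level $R^2/(2\delta)$ brings its norm to at most $D$. It does not increase $\Gamma$, and it increases $\phi(w^*,\eta)$ by at most $\delta$. So (9) gives

$$F_\rho(Xw^+)+\Omega(w^+)\le P(w^*)+2\delta. \tag{10}$$

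*Lipschitz class.* Take $\alpha_0=0$, $\rho=G$ and $\delta=\epsilon/2$. Then $F_\rho=F$, $Q=G^2$ and $B=N$. Proposition 1 gives the claim, since $d\le N^3$.

*Smooth class.* Let $\alpha^*=\nabla F(Xw^*)$. Consider one run with

$$\|\alpha_0-\alpha^*\|\le\rho/2,\qquad \delta\le\rho^2/(64L). \tag{11}$$

The function $F_\rho$ is convex and $L$-smooth, being the conjugate of a $1/L$-strongly convex function. It has the same value and gradient as $F$ at $Xw^*$. Hence $w^*$ also minimizes $F_\rho(X\cdot)+\Omega$, and (5) and (10) give

$$\|\nabla F_\rho(Xw^+)-\alpha^*\|\le\sqrt{4L\delta}\le\rho/4 .$$

The maximizer defining $F_\rho(Xw^+)$ is therefore interior to its ball, so it is an unconstrained maximizer. Thus $F_\rho$ and $F$ agree at $Xw^+$ in value and gradient, and

$$P(w^+)\le P(w^*)+2\delta,\qquad \|\nabla F(Xw^+)-\alpha^*\|\le\rho/4 .$$

Start with $\alpha_0=0$ and $\rho=2G$, and use $\delta=\rho^2/(64L)$ in every run. After each run, set $\alpha_0=\nabla F(Xw^+)$ and halve $\rho$. This preserves (11). Stop after the first run with $2\delta\le\epsilon$, which has $\delta\ge\epsilon/16$.

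Each run has $\|\alpha_0\|\le2G$, and hence $Q\le4G\rho$. It follows that

$$R\rho/\delta=O(\sqrt{LR^2/\delta}),\qquad B=O\big((dLG^2R^4)^{1/3}/\delta\big).$$

Both bounds sum geometrically over the runs. The number of runs is $O(\log(2G^2/(L\epsilon)))$. This is $O(N)$, because $N^3\ge G^2/(L\epsilon)$.

*The bound $O(d\log 2N)$.* Replace $(F,X)$ by $(F\circ X,\mathrm I_d)$. The instance stays in its class, and $z$ now has dimension $6d$. Make a single run with $\alpha_0=0$, $\rho=2G$ and $\delta=\epsilon/16$. These parameters satisfy (11) in the smooth class and give $F_\rho=F$ in the Lipschitz class.

Change only the choice of updates. In the $u$ coordinates, take the centroid of the closed $1/3$-neighborhood of $Z_t$. Make both updates at a point of $Z_t$ within $1/3$ of that centroid. By (7), $Z_{t+1}$ is at distance at least $1$ from this point, so its $1/3$-neighborhood misses the centroid.

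A convex subset of a convex body that misses its centroid has at most a fraction $1-1/e$ of its volume [Grünbaum, 1960]. Each nonempty neighborhood contains a ball of radius $1/3$. The first lies in a ball of radius $O(N^3)$, since $GR/\epsilon\le N^{3/2}$. So the run ends after $O(d\log2N)$ steps. The proof of (9) did not depend on where the updates were made. □

**Discussion.**

1. Apart from the additive logarithm, the data counts are those of the Chambolle–Pock method and FISTA with an exact $\mathrm{prox}_\Omega$.
2. The usual Euclidean analysis of primal-dual splitting charges $DQ/\delta$ iterations for the pair $(\eta,p)$. With our parameters this is of order $N^{3/2}$.
3. Proposition 1 needs no truncation assumption. If (3) has a minimizer with $\|w^*\|\le R$ and $\|\eta^*\|\le D$, a Lipschitz loss requires only $1+(DG^2/\epsilon)^{2/3}$ $\Gamma$-calls, up to a logarithmic factor. The guarantee for ADMM-η and CP-η is $O(1/\epsilon)$.

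## 6 Lower Bounds

Our instances may use fewer than $d$ coordinates. For each unused coordinate we add $\eta_l$ to $\Gamma$ and set the target $y_l$ to zero. Such coordinates decouple, and we ignore them below.

### 6.1 A Resisting Oracle

Write $\eta=(\xi,\omega_1,\dots,\omega_k)$ with $\xi\in\mathbb R^k_+$ and $\omega_j\in\mathbb R^m_+$. For $M\in[0,2]^{k\times k}$ and positive $a,b,\sigma$ with $2a<\sigma^2$, define

$$\Gamma_M(\eta)=\max_{1\le j\le k}\Big\{\sum_{i=1}^k(\sigma^2-aM_{ij})\,\xi_i+b\,1_m^\top\omega_j\Big\}. \tag{12}$$

This penalty is monotone and polyhedral. By (4) and the minimax theorem, $s\in\mathcal B$ if and only if $s^2\le p(\mu)$ for some probability vector $\mu\in\mathbb R^k$, where

$$p(\mu)=\big(\sigma^21_k-aM\mu,\ b\mu_11_m,\ \dots,\ b\mu_k1_m\big). \tag{13}$$

**Lemma 3.** *Suppose $a\ge b\sqrt m$, and consider a deterministic algorithm making $T<k$ $\Gamma$-calls. There are sets $I,J$ of size $k-T$, and values of $M$ outside $I\times J$, such that:*

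- *$M_{ij}=0$ for $i\in I$ and $j\notin J$;*
- *the algorithm receives the same answers for every completion of $M$ on $I\times J$ with entries in $[0,2]$.*

*Proof.* We have $(\xi,\omega)=\mathrm{prox}_{\tau\Gamma_M}(v,v')$ if and only if some probability vector $\mu$ satisfies

$$\xi_i=(r_i)_+,\qquad \omega_j=(v_j'-\tau b\mu_j1_m)_+,\qquad \mathrm{supp}\,\mu\subset\mathrm{argmax}_j\,c_j, \tag{14}$$

where

$$r_i=v_i-\tau\sigma^2+\tau a(M\mu)_i,\qquad c_j=b\,1_m^\top\omega_j-a(M^\top\xi)_j .$$

Start with $I=J=\{1,\dots,k\}$. Given a query, choose $i\in I$ maximizing $v_i$ and $j\in J$ maximizing $1_m^\top(v'_j)_+$. Remove them from $I$ and $J$, and set

$$M_{ij}=1,\qquad M_{ij'}=2\ \ (j'\in J),\qquad M_{i'j}=0\ \ (i'\in I).$$

Take one completion and a solution $(\xi,\omega,\mu)$ of (14) for it. We show that the same triple solves (14) for every completion.

Let $i'\in I$ and $j'\in J$. Rows $i$ and $i'$ agree on the columns removed earlier, and columns $j$ and $j'$ agree on the rows removed earlier. With the triple held fixed, every completion therefore satisfies

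$$r_i-r_{i'}\ge\tau a\mu_j,\qquad c_j-c_{j'}\ge a\xi_i-\tau b^2m\mu_j\ge a(\xi_i-\tau a\mu_j).$$

Also, the entries of $r$ outside $I$ and of $c$ outside $J$ do not depend on the completion.

If $\xi_i\le\tau a\mu_j$, then $r_{i'}\le0$ for all $i'\in I$ and all completions. So $\xi$ vanishes on $I$, the whole vector $c$ is independent of the completion, and (14) persists.

If $\xi_i>\tau a\mu_j$, then $c_{j'}<c_j$ for all $j'\in J$ and all completions. So $\mu$ vanishes on $J$, the whole vector $r$ is independent of the completion, and again (14) persists.

Later queries only restrict the set of completions, so all earlier answers remain valid. □

### 6.2 The Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. In either class, let $\epsilon\le c\bar\epsilon$, and let $T$ be an integer with $1\le T\le c\min\{d,N\}$. Then there is a loss $F$, with $X=\mathrm I_d$, such that every deterministic algorithm that knows $F$ and makes at most $T$ $\Gamma$-calls fails to return an $\epsilon$-solution on some instance of the class. The instance has this loss and a monotone polyhedral $\Gamma$. In the smooth class one may take $F(w)=\frac L2\|w-y\|^2$ with $\|y\|^2=(R^2+G^2/L^2)/4$.*

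*Proof.* In the Lipschitz class, put $L=G^2/(4000^2\epsilon)$ and use the Huber loss

$$F(w)=\min_v\ \tfrac L2\|v-y\|^2+G\|w-v\| .$$

It is $G$-Lipschitz and $L$-smooth, and it equals the square loss where $L\|w-y\|\le G$. For this $L$, the two definitions of $N$ agree up to a constant factor. So we can treat both classes together.

Measure $w$ in units of $\sqrt{\epsilon/L}$ and divide $P$ by $\epsilon$. This multiplies $\Gamma$ by a known constant. We may thus assume $L=\epsilon=1$. For small $c$ we have $G,R\ge4000$, and $N$ is of order $(dG^2R^4)^{1/3}$. Set

$$k=16T,\quad m=\lfloor d/k\rfloor-1,\quad \sigma=\frac G{2\sqrt k},\quad a=\frac{6\sigma}{\sqrt k},\quad b=\frac{4000^2}{R^2m}.$$

Then $2a<\sigma^2$ and $mb\le1$. For small $c$ we have $k\le d/3$, so $m\ge d/(3k)\ge1$. The condition $a\ge b\sqrt m$ then follows from $4000^4k^3\le3dG^2R^4$, which also holds for small $c$. So Lemma 3 applies.

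Let $y=(y',y'')$, with $y'=\sigma1_k$ and $y''=\frac R{2\sqrt{km}}1_{km}$. Fix a completion, and let $s=(s',s'')$ be the projection of $y$ onto $\mathcal B$. By (13), $s=\min(y,\sqrt{p(\mu)})$ for some $\mu$. The vector $w^*=y-s$ satisfies

$$w_i^*=\frac{a(M\mu)_i}{\sigma+s_i}\in\Big[\frac{3(M\mu)_i}{\sqrt k},\frac{6(M\mu)_i}{\sqrt k}\Big]\qquad(i\le k). \tag{15}$$

Hence $\|w^*\|^2\le144+R^2/4\le R^2$ and $\|s\|^2\le G^2/4+1<G^2$. So $w^*$ minimizes $P$ for either loss, $\nabla F(w^*)=-s$, and the instance belongs to the class.

We claim that $\mu(J):=\sum_{j\in J}\mu_j>1/2$. The projection maximizes

$$\langle y'',s''\rangle-\tfrac12\|s''\|^2-\tfrac12\|y'-s'\|^2$$

over $\mathcal B$. At the point $\sqrt{p(1_k/k)}$, this expression is at least $2000-\frac12-72>1927$. If $\mu(J)\le1/2$, Cauchy–Schwarz would bound its value at $s$ by

$$\frac{2000}{\sqrt k}\sum_j\sqrt{\mu_j}\le\frac{2000}{\sqrt k}\big(\sqrt{k/2}+\sqrt{k/16}\big)<1915 .$$

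This proves the claim.

Now compare the completions equal to $0$ and to $2$ throughout $I\times J$. For $i\in I$, the first has $(M\mu)_i=0$, and the second has $(M\mu)_i=2\mu(J)>1$. By (15), their projections satisfy

$$\|s^{(0)}-s^{(2)}\|^2\ge9\cdot\tfrac{15}{16}>8 .$$

The algorithm returns the same $\hat w$ for both. For at least one of them, $\|\nabla F(\hat w)+s\|^2>2$. By (5), its error there exceeds $1$. □

### 6.3 Two Tasks That Need Linearly Many Calls

**Theorem 3.** *Consider deterministic algorithms making at most $T\ge1$ $\Gamma$-calls.*

*(a) If $d\ge200T$, none computes $\Omega(y)$ to within 5% for all $y$ and all monotone $\Gamma$. This remains true if every coordinate vector is promised to have $\Omega$-norm in $[1,\sqrt3]$.*

*(b) If $d\ge32T$ and $\Gamma$ need not be truncatable, none computes $\mathrm{prox}_\Omega(y)$ to within distance $\|y\|/12$ for all $y$ and $\Gamma$.*

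*Proof.* Use Lemma 3 with $m=a=b=1$ and $\sigma^2=3$, and compare the same two completions.

(a) Take $k=100T$ and $y=(1_k/k,\ 2\cdot1_k/\sqrt k)$. The promise follows from (13), as does

$$\Omega(y)=\max_\mu\ \frac1k\sum_i\sqrt{3-(M\mu)_i}+\frac2{\sqrt k}\sum_j\sqrt{\mu_j}.$$

For completion $0$, the uniform $\mu$ gives $\Omega(y)\ge0.99\sqrt3+2>3.7$. For completion $2$, writing $x=\mu(J)$,

$$\Omega(y)\le0.01\sqrt3+0.2+\max_{0\le x\le1}\big(\sqrt{3-2x}+2\sqrt x\big)<3.22 .$$

No number is within 5% of both values.

(b) Take $k=16T$ and use $\Gamma_M(\eta)-\frac3{4k}\sum_j\omega_j$. This penalty is finite and positive on $\mathbb R^{2k}_+\setminus\{0\}$, so it generates a norm. The linear term only shifts the queries, so Lemma 3 still applies.

The last $k$ entries of $p(\mu)$ become $\mu_j-\frac3{4k}$. Hence $s^2\le p(\mu)$ forces $\mu(J)\ge45/64>1/2$. Let $y=(\sqrt3\,1_k,0)$. On $I$, the entries of $\mathrm{prox}_\Omega(y)$ are $0$ for completion $0$ and at least $\sqrt3-\sqrt2$ for completion $2$. The two solutions are more than $\|y\|/6$ apart. □

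### 6.4 Randomized Algorithms

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$ and integers $1\le T\le c(d/\log d)^{1/5}$. There are a vector $y$ and a distribution over monotone polyhedral $\Gamma$ such that any randomized algorithm making fewer than $T$ $\Gamma$-calls has, with probability at least $0.45$, error greater than $10^{-7}\|y\|^2$ in minimizing $\frac12\|w-y\|^2+\Omega(w)$.*

*Proof.* **The distribution.** For a large absolute constant $C$, let

$$m=\lceil CT^2\log d\rceil,\quad k=40Tm,\quad m'=16k^2/m,\quad k'=40Tm' .$$

Then $k+k'=O(T^5\log d)$, which is at most $d$ for small $c$. Write $\eta=(\xi,\omega)\in\mathbb R^k_+\times\mathbb R^{k'}_+$.

Let $E_1=\{1,\dots,k\}$. For $t=1,\dots,T$, let $E_{2t}$ be a uniformly random $m$-subset of $E_{2t-1}$, and put $E_{2t+1}=E_{2t-1}\setminus E_{2t}$. Construct sets $E'_j$ independently in the same way from $k'$ and $m'$. Let $g_i$ and $h_j$ be the uniform probability vectors on $E_i$ and $E'_j$. Order the indices by

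$$1\prec3\prec\dots\prec2T+1\prec2T\prec\dots\prec4\prec2 .$$

Let $o_{ij}$ be $1$, $-1$ or $0$ according as $i\prec j$, $j\prec i$ or $i=j$. The one exception is $o_{2T+1,2T+1}=\zeta$, an independent random sign. With $\delta=1/(80T)$, put $M_{ij}=1+o_{ij}/4+\delta(i-j)$, and define

$$\Gamma(\xi,\omega)=\min_{\lambda\ge0,\ \|\omega\|_\infty\le\sum_i\lambda_i}\ 2\Big\|\Big(\frac\xi k-\sum_i\lambda_ig_i\Big)_+\Big\|_1+\max_j\big\{(M^\top\lambda)_j+\langle h_j,\omega\rangle\big\}.$$

On the orthant this function is finite, convex, positively homogeneous, monotone and polyhedral. It is positive away from $0$.

**The sign affects the solution.** Let $y_0=(1_k/\sqrt k,\ 1_{k'}/\sqrt{k'})$, and write $\Omega_\pm$ for the norms with $\zeta=\pm1$.

For $\zeta=1$, let $x$ equal $1.21$ on $E_{2T+1}$ and $0$ elsewhere. Then $\langle g_i,x\rangle\le M_{i,2T+1}$ for all $i$. Hence $\Gamma(\xi,\omega)\ge\langle x,\xi\rangle/k+\langle h_{2T+1},\omega\rangle$, and (4) gives

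$$\Omega_+(y_0)\ge1.1\cdot\tfrac{39}{40}+\sqrt{39/40}>2.05 .$$

For $\zeta=-1$, take $\xi=1_k$, and let $\omega$ equal $1$ on $E'_{2T+1}$ and $1/2$ elsewhere. The unit mass $\lambda$ at index $2T+1$ shows that $\Gamma(\xi,\omega)\le7/4+3/40$. So (2) gives $\Omega_-(y_0)\le1.925$.

For either sign, the unit mass at index $1$ gives $\Gamma(1_k,1_{k'})\le9/4$. Thus $\|s\|^2\le9/4$ on $\mathcal B$. Put $y=18y_0$, so that $\|y\|^2=648$. Its projections $s_\pm$ onto the two dual balls maximize $\langle y,s\rangle-\frac12\|s\|^2$, and hence

$$\langle y,s_+-s_-\rangle\ge\Omega_+(y)-9/8-\Omega_-(y)>1 .$$

The two minimizers $y-s_\pm$ are therefore more than $1/\|y\|$ apart. By strong convexity, any fixed output has error at least $1/(8\|y\|^2)>10^{-7}\|y\|^2$ for one of the signs.

**A query as a game.** For a query $(\tau,v,v')$, define

$$U(g)=\min_{\xi\ge0}\ 2\|(\xi/k-g)_+\|_1+\frac{\|\xi-v\|^2}{2\tau},\qquad W(\Lambda,h)=\min_{0\le\omega\le\Lambda}\ \langle h,\omega\rangle+\frac{\|\omega-v'\|^2}{2\tau}.$$

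For $\lambda\ge0$ and a probability vector $\mu$, write $g=\sum_i\lambda_ig_i$, $h=\sum_j\mu_jh_j$ and $\Lambda=\sum_i\lambda_i$. The function

$$\mathcal L(\lambda,\mu)=\lambda^\top M\mu+U(g)+W(\Lambda,h)$$

is continuous, convex-concave and coercive in $\lambda$, so it has a saddle point. At any saddle point, the unique minimizers $\xi,\omega$ in $U,W$ form the oracle's answer. Direct computation gives

$$x:=-\nabla U(g)=[k(v-kg)/\tau]_0^2,\qquad \omega=\nabla_hW=[v'-\tau h]_0^\Lambda .$$

Put $a_i=(M\mu)_i-\langle g_i,x\rangle$ and $c_j=(M^\top\lambda)_j+\langle h_j,\omega\rangle$.

For $t<T$, the *$t$-th game* restricts both players to indices at most $2t+1$. It depends only on the sets drawn in the first $t$ rounds, and not on $\zeta$. At its saddle points, $\lambda$ is supported on minimizers of $a_i$ and $\mu$ on maximizers of $c_j$, among these indices.

Call a query *$t$-good* if the following holds for $v$ and the sets $E_i$, and likewise for $v'$ and the sets $E'_i$. For every $i\ge2t$ and every nondecreasing $f:\mathbb R\to[0,1]$, the averages of $f(v_l)$ over $E_i$ and over $E_{2t-1}$ differ by at most $\delta/8$.

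**A good query is answered by the $t$-th game.** Let $(\lambda,\mu)$ be a saddle point of the $t$-th game for a $t$-good query. For all $i,j\ge2t+1$ we claim that

$$a_i-a_{2t}\ge\frac\delta2+\frac{\mu_{2t}}4-\frac{k^2\lambda_{2t}}{\tau m},\qquad c_{2t}-c_j\ge\frac{\delta\Lambda}2+\frac{\lambda_{2t}}4-\frac{\tau\mu_{2t}}{m'} . \tag{16}$$

Since $i\prec2t$, we have $(M\mu)_i-(M\mu)_{2t}\ge\delta+\mu_{2t}/4$. On $E_{2t-1}$, the vector $g$ equals a constant $\gamma$ plus $\lambda_{2t}g_{2t}+\lambda_{2t+1}g_{2t+1}$. Let $x^0=[k(v-k\gamma)/\tau]_0^2$. Then $x\le x^0$ on $E_i$, and $x\ge x^0-k^2\lambda_{2t}/(\tau m)$ on $E_{2t}$. By goodness, the averages of $x^0$ over these two sets differ by at most $\delta/2$. This proves the first inequality. The second follows in the same way, using $\omega$, whose entries lie in $[0,\Lambda]$.

Suppose first that $\mu_{2t}/4\ge k^2\lambda_{2t}/(\tau m)$. Then $a_i>a_{2t}$ for all $i\ge2t+1$, so $\lambda_{2t+1}=0$. The indices $j\ge2t+1$ form an interval for $\prec$. Hence, for $j>2t+1$,

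$$(M^\top\lambda)_j\le(M^\top\lambda)_{2t+1}-\delta\Lambda .$$

On $E'_{2t+1}$ the vector $h$ is constant, so $\omega_l$ is a nondecreasing function of $v'_l$ there. Goodness now gives $c_j\le c_{2t+1}$ for $j>2t+1$.

Otherwise $\lambda_{2t}>0$, and $mm'=16k^2$ implies $\lambda_{2t}/4\ge\tau\mu_{2t}/m'$. Then $c_j<c_{2t}$ for all $j\ge2t+1$, so $\mu_{2t+1}=0$. The preceding argument with the players exchanged gives $a_i\ge a_{2t+1}$ for $i>2t+1$.

In both cases, each omitted index is no better for its player than some retained index. Moving mass between indices leaves $\Lambda$ unchanged, so the first-order conditions extend to the full game. Thus $(\lambda,\mu)$ is a saddle point of $\mathcal L$.

**Conclusion.** Fix the algorithm's random seed, and answer its $t$-th query with the $t$-th game. That query depends only on the first $t-1$ rounds of sets. Given these, each $E_i$ with $i\ge2t$ is a uniformly random subset of $E_{2t-1}$ of a fixed size at least $m$. The same holds for the sets $E_i'$.

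Goodness need only be checked for at most $d$ threshold functions. For sampling without replacement, Hoeffding's inequality [Hoeffding, 1963] bounds the probability of each deviation by $2e^{-m\delta^2/32}$. For large $C$, all queries are therefore good with probability at least $0.9$.

On that event, the simulated run is the true run for both values of $\zeta$. The algorithm then fails for at least one of the two signs, so its failure probability is at least $0.45$. □

### 6.5 General Discussion

| Problem | $\Gamma$-calls |
|---|---|
| Lipschitz class | $\min\{d,\ d^{1/3}(GR/\epsilon)^{4/3}\}$ |
| Smooth class | $\min\{d,\ (dLG^2R^4)^{1/3}/\epsilon\}$ |
| $\mathrm{prox}_\Omega$ on the unit ball | $\min\{d,\ d^{1/3}/\epsilon\}$ |

Table 1: Worst-case deterministic complexity for truncatable $\Gamma$ and objective error $\epsilon\le c\bar\epsilon$, up to a logarithmic factor.

- For $d^{1/3}\ll T\ll d$, the best deterministic error after $T$ calls in the Lipschitz class is $GR\,d^{1/4}T^{-3/4}$, up to logarithms. This is consistent with the $O(1/T)$ rate of Sankaran *et al.* [2020], whose constant depends on the instance. Our bounds show that such a constant cannot depend on $G$ and $R$ alone.
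- Sankaran *et al.* [2020] note that different penalties can generate the same norm. This choice affects the complexity. The norms of Theorem 3(b) need order $d$ deterministic calls as presented. Through their monotone penalties from Example 2, the same task takes $O(d^{1/3}\log d)$ calls.
- The lower bounds treat $\mathrm{prox}_\Gamma$ as a black box. They do not limit algorithms designed for one particular norm.

## 7 Conclusions and Future Directions

For truncatable penalties, we determined the deterministic oracle complexity of learning with subquadratic norms from $\mathrm{prox}_\Gamma$, up to a logarithmic factor. Two questions remain open. For randomized algorithms at fixed accuracy, we have only located the exponent of $d$ between $1/5$ and $1/3$. Also, the centers used by Cut-η are Gaussian averages of solutions of convex programs. We do not know whether the same oracle counts can be reached with nearly linear work per call.

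## References

[Bach *et al.*, 2011] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1), 2011.

[Baldassarre *et al.*, 2012] L. Baldassarre, J. Morales, A. Argyriou, and M. Pontil. A general framework for structured sparsity via proximal optimization. In *AISTATS*, 2012.

[Beck and Teboulle, 2009] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1), 2009.

[Bubeck *et al.*, 2020] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[Bullins *et al.*, 2026] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[Chambolle and Pock, 2011] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 40(1), 2011.

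[Combettes and Eckstein, 2018] P. L. Combettes and J. Eckstein. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 168, 2018.

[Eckstein and Svaiter, 2009] J. Eckstein and B. F. Svaiter. General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.*, 48(2), 2009.

[Ene and Vladu, 2019] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

[Fan *et al.*, 1957] K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.*, 8, 1957.

[Grigoriadis and Khachiyan, 1995] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 18(2), 1995.

[Grünbaum, 1960] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

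[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[Johnstone and Eckstein, 2022] P. R. Johnstone and J. Eckstein. Projective splitting with forward steps. *Math. Program.*, 191, 2022.

[Lan, 2016] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 159, 2016.

[Loginov *et al.*, 2026] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[Martínez-Rubio and Guzmán, 2026] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[Micchelli *et al.*, 2013] C. Micchelli, J. Morales, and M. Pontil. Regularizers for structured sparsity. *Adv. Comput. Math.*, 38(3), 2013.

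[Nemirovski, 1994] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10(4), 1994.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Nemirovski *et al.*, 2010] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35(1), 2010.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Obozinski and Bach, 2016] G. Obozinski and F. Bach. A unified perspective on convex structured sparsity: hierarchical, symmetric, submodular norms and beyond. HAL-01412385, 2016.

[Sankaran *et al.*, 2020] R. Sankaran, F. Bach, and C. Bhattacharyya. Learning with subquadratic regularization: a primal-dual approach. In *IJCAI*, 2020.

[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.
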